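# Convergence and Escape of Random Coordinate Minimization on Noncoercive Polynomials

Claude

*Autonomous unpublished manuscript*

***Abstract*— Random coordinate minimization with occasional transverse steps is known to converge to the global minimum of a radially unbounded polynomial. This paper determines what happens on $\mathbb R^n$ without that assumption, when both kinds of step have positive probability. In the plane, almost every run with bounded values has a subsequence along which the gradient tends to zero, and its values tend to the infimum or to an asymptotic critical value. In every dimension $n\geqslant3$, both conclusions fail for a polynomial of degree eight that has no spurious local minimum and satisfies the Polyak–Łojasiewicz inequality on the initial sublevel set. The failure has probability arbitrarily close to one from suitable open sets of initial points. We also prove that the method approaches the infimum of every polynomial of degree at most $d$, almost surely and from every initial point, if and only if $n=1$, or $d\leqslant3$, or $n=2$ and $d\leqslant5$. For degree six and $n\geqslant2$, no law of independent, identically distributed directions gives this guarantee.**

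## I. Problem statement and introduction

### A. Notation

The Euclidean norm is $\|\cdot\|$, the unit sphere of $\mathbb R^n$ is $\mathbb S$, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. For a real polynomial $f$ of total degree $d$, its homogeneous part of degree $d$ is $f_d$, and $f^\star\doteq\inf_{\mathbb R^n}f$. This infimum may be unattained or equal to $-\infty$. The polynomial is *radially unbounded*, or *coercive*, if $f(\mathbf x)\to+\infty$ as $\|\mathbf x\|\to\infty$.

A number $c\in\mathbb R$ is an *asymptotic critical value* of $f$ if some sequence satisfies
$$\|\mathbf y^j\|\to\infty,\qquad f(\mathbf y^j)\to c,\qquad \|\mathbf y^j\|\,\|\nabla f(\mathbf y^j)\|\to0 .$$
These values form a finite set $K_\infty(f)$ [2]. The *Polyak–Łojasiewicz (PL) inequality* holds on a set if $\|\nabla f\|^2\geqslant\kappa(f-f^\star)$ there, for some $\kappa>0$.

The letter $C$ denotes positive constants that do not depend on the iteration index and may change from line to line.

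### B. Problem statement

Consider the unconstrained minimization of a polynomial $f$ by the iteration
$$\mathbf x^{k+1}\in\arg\min\{f(\mathbf x):\mathbf x\in\mathbf x^k+\mathbb R\,\mathbf s^k\}.\tag{1}$$
In the method of Calafiore and Possieri [1], the directions $\mathbf s^k$ are independent with law
$$\mu_p\doteq(1-p)\,\mathrm{Uni}(\mathbb S)+\frac pn\sum_{i=1}^n\delta_{\mathbf e_i}.\tag{2}$$
Steps drawn from the uniform part are called *transverse*. The law (2) is assumed everywhere except in Theorem 5.

Three conventions make (1) meaningful for every polynomial. If $f$ is unbounded below on the search line, the run stops with value $-\infty$. If $f$ is constant on the line, then $\mathbf x^{k+1}=\mathbf x^k$. All other ties are broken by an arbitrary measurable rule that does not use future directions.

Let $\mathcal F_k$ be the history before $\mathbf s^k$ is drawn, and let $f^\infty$ be the limit of the nonincreasing sequence $f(\mathbf x^k)$. We say that the method *solves* $f$ if $f^\infty=f^\star$ almost surely, for every initial point and every tie-breaking rule.

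For $p<1$, convergence in probability to the set of global minimizers is proved in [1] when $f$ is radially unbounded. The example $x_1^2+(1-x_1x_2)^2$ is given there to show that the iterates may otherwise be unbounded. This leaves open whether the *values* still converge to the infimum. The question matters because factorized least-squares objectives are typically not radially unbounded. Algebraic and sum-of-squares methods have been designed for noncoercive polynomials [3], [4], and spurious local minima at infinity are studied in [5].

Existing analyses of line searches do not answer the question. Global guarantees for random search use a bounded search region, or assume that every set of positive measure is sampled often enough [6], [7]. Rates for random directions and random coordinates are known under convexity [8], [9] or the PL inequality [10], together with a Lipschitz condition on the gradient. The convergence theory for semialgebraic descent methods assumes bounded iterates [11].

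On the negative side, Powell's example [12] shows that cyclic coordinate minimization can miss the critical points of a piecewise quadratic function. Nonconvergent iterates for smooth convex functions are constructed in [13], and the nonconvergence of probabilistic direct search is analyzed in [14]. In the examples below the objective is a polynomial, the directions are random, and every line is minimized globally.

We show that the behavior of the method changes between dimensions two and three.

1. For $n=2$ and $p<1$, almost every run with $f^\infty>-\infty$ finds approximate critical points, and $f^\infty\in\{f^\star\}\cup K_\infty(f)$ (Theorem 1).
2. For $n\geqslant3$ and $p>0$, both conclusions can fail, even under the PL inequality on the initial sublevel set (Theorem 3). This includes plain random coordinate minimization, $p=1$.
3. For $0<p<1$, all quartics are solved if and only if $n\leqslant2$ (Theorems 2 and 4). This leads to a complete classification by degree and dimension (Theorem 6).

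The mechanism is reminiscent of Pólya's theorem on random walks. From distance $R$, a random line meets a fixed ball with probability of order $R^{1-n}$. Coordinate steps can push the iterates along a valley of a quartic at constant speed, and $\sum_k k^{1-n}$ diverges only for $n\leqslant2$.

Section II treats the plane, and Section III treats higher dimensions. Section IV considers arbitrary direction laws and gives the classification.

## II. Convergence in the plane

We use Lévy's extension of the Borel–Cantelli lemma [15, Sec. 12.15]. It states that, for events $A_k\in\mathcal F_{k+1}$, almost surely infinitely many $A_k$ occur if and only if $\sum_k\mathbb P(A_k\mid\mathcal F_k)=\infty$.

Let $\pi_c(\mathbf x)$ be the probability that a uniformly distributed line through $\mathbf x$ meets $\{f<c\}$. The first lemma holds in every dimension.

**Lemma 1.** *Let $p<1$. Almost surely on the event $\mathcal E\doteq\{f^\infty>f^\star\}$,*
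$$\pi_c(\mathbf x^k)\to0\quad\text{for every }c<f^\infty,\tag{3}$$
$$\sum_k(1+\|\mathbf x^k\|)^{1-n}<\infty .\tag{4}$$

*Proof.* Fix a rational $c$. On $\{f^\infty>c\}$, no search line meets $\{f<c\}$. The conditional probability that the $k$-th line does so is at least $(1-p)\pi_c(\mathbf x^k)$. Hence $\sum_k\pi_c(\mathbf x^k)<\infty$ almost surely on this event. Monotonicity in $c$ gives (3).

For rational $c\in(f^\star,f^\infty)$, the set $\{f<c\}$ contains a ball. Thus $\pi_c(\mathbf x)\geqslant C^{-1}(1+\|\mathbf x\|)^{1-n}$, which gives (4). □

Now let $n=2$ and $d\geqslant1$. The zeros of $f_d$ on $\mathbb S$ form a finite symmetric set $\mathcal Z$. Fix a closed arc $\mathcal A\subset\mathbb S\setminus\mathcal Z$ of positive length. The next lemma adapts the classical use of polar curves to detect critical behavior at infinity; see [16].

**Lemma 2.** *For all $M,\varepsilon>0$, the set of points $\mathbf x\in\mathbb R^2$ such that*
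$$|f(\mathbf x)|\leqslant M,\qquad\|\mathbf x\|\,\|\nabla f(\mathbf x)\|\geqslant\varepsilon,\qquad \mathbf s^\top\nabla f(\mathbf x)=0\ \text{ for some }\mathbf s\in\mathcal A$$
*is bounded.*

*Proof.* The set is semialgebraic. If it is unbounded, curve selection [17] gives a $C^1$ semialgebraic curve $\gamma$ in it with $\|\gamma(t)\|=t$ for large $t$.

Semialgebraic functions of one variable are eventually monotone. Hence $\gamma(t)/t$ has a limit $\boldsymbol\omega\in\mathbb S$, and $\gamma'(t)\to\boldsymbol\omega$ by l'Hôpital's rule. The function $t(f\circ\gamma)'(t)$ also has a limit, possibly infinite. Since $f\circ\gamma$ is bounded, this limit is zero and $\boldsymbol\omega\in\mathcal Z$.

For large $t$, the quantity $|\det(\mathbf s,\gamma'(t))|$ is therefore bounded away from zero, uniformly in $\mathbf s\in\mathcal A$. The gradient is orthogonal to one such $\mathbf s$, so
$$\|\nabla f(\gamma(t))\|\leqslant C\,|(f\circ\gamma)'(t)|=o(1/t).$$
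This contradicts the definition of the set. □

**Theorem 1.** *Let $n=2$ and $p<1$, and let $f$ be any polynomial. From every initial point, almost surely,*
$$f^\infty\in\{f^\star\}\cup K_\infty(f),$$
*and either $f^\infty=-\infty$ or $\liminf_k(1+\|\mathbf x^k\|)\|\nabla f(\mathbf x^k)\|=0$. In particular, the method solves $f$ if no asymptotic critical value exceeds $f^\star$.*

*Proof.* We may assume that $f$ is not constant and that $f^\infty>-\infty$. Almost surely $\mathbf s^k\in\mathcal A$ infinitely often, and then $(\mathbf s^k)^\top\nabla f(\mathbf x^{k+1})=0$. Along a subsequence of these indices, $\mathbf x^{k+1}$ either converges or tends to infinity.

In the first case (4) fails, so $f^\infty=f^\star$. The limit point is then a global minimizer, and the gradient vanishes there. In the second case Lemma 2 gives $\|\mathbf x^{k+1}\|\,\|\nabla f(\mathbf x^{k+1})\|\to0$ along the subsequence, so $f^\infty\in K_\infty(f)$. □

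For quartics, the assumption on asymptotic critical values can be removed.

**Theorem 2.** *Let $n=2$ and $p<1$. The method solves every polynomial of degree four.*

*Proof.* If $f_4$ takes a negative value, then $\pi_c$ has a positive lower bound, and Lemma 1 gives the claim. So let $f_4\geqslant0$. Almost every run in $\mathcal E$ satisfies (3), (4), and the following three properties.

- (a) Infinitely many directions lie outside $\mathcal Z$.
- (b) If $f(\mathbf x^k)$ is eventually constant, then $\nabla f(\mathbf x^k)=\mathbf 0$ for all large $k$.
- (c) For each $\boldsymbol\omega\in\mathcal Z$ and all large $k$, the component of $\mathbf s^k$ orthogonal to $\boldsymbol\omega$ is zero or has modulus at least $2/\|\mathbf x^k\|$.

All three follow from Lévy's lemma. For (b), a transverse step from a noncritical point almost surely decreases $f$. For (c), the excluded directions have conditional probability at most $C/(1+\|\mathbf x^k\|)$, which is summable by (4).

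Fix such a run and put $c\doteq f^\infty$. We derive a contradiction. By (4), $\|\mathbf x^k\|\to\infty$. Since the values are bounded, every limit point $\boldsymbol\omega$ of $\mathbf x^k/\|\mathbf x^k\|$ lies in $\mathcal Z$.

*Step 1: the form of $f$ in a limit direction.* Choose orthonormal coordinates $(u,v)$ with $\boldsymbol\omega=(0,1)$. In this step, work along a subsequence with $v_k\to+\infty$ and $u_k=o(v_k)$. The nonnegative form $f_4$ is divisible by $u^2$, so
$$f=e\,v^3+A(u)v^2+B(u)v+D(u),$$
where $A,B,D$ have degrees at most $2,3,4$.

For fixed $\bar u$, every line through $(u_k,v_k)$ with slope in $[-1,1]$ crosses $u=\bar u$ at height $(1+o(1))v_k$. Thus (3) implies
$$\lim_{v\to+\infty}f(\bar u,v)\geqslant c\qquad\text{for every }\bar u.\tag{5}$$
This excludes $e<0$. If $e>0$, then $f(\mathbf x^k)\geqslant(e+o(1))v_k^3$, which is also impossible. Hence $e=0$. By (5), $A\geqslant0$, and $B\geqslant0$ at every zero of $A$. So $A$ is constant or has degree two. If it is constant, $f_4\geqslant0$ forces $\deg B\leqslant2$ and $f_4=\gamma u^4$ with $\gamma>0$.

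*Case $A=0$.* Here $B\geqslant0$ and $D$ is coercive. Hence $u_k$ is bounded, and any limit point $\bar u$ satisfies $B(\bar u)=0$ and $D(\bar u)\leqslant c$. By (5), $f\equiv c$ on the line $u=\bar u$.

*Case $A>0$ constant.* Write $f=A(v+\beta(u))^2+h(u)$. Let $\beta_2$ and $h_4$ be the coefficients of $u^2$ in $\beta$ and of $u^4$ in $h$. Bounded values force $|u_k|\to\infty$, with $h(u_k)$ bounded above. So $h$ is not coercive. Consequently $h_4\leqslant0$, and $h$ tends to $\inf h=f^\star$ at one end of the real line.

Since $A\beta_2^2+h_4=\gamma>0$, we have $\sqrt{-h_4/A}<|\beta_2|$. Moreover,
$$|v_k+\beta(u_k)|\leqslant\big(\sqrt{-h_4/A}+o(1)\big)u_k^2 .$$
As $v_k>0$, it follows that $\beta_2<0$. Every line through $(u_k,v_k)$ with slope in $[-1,1]$ then meets the parabola $v=-\beta(u)$ at two points, whose abscissae tend uniformly to $+\infty$ and $-\infty$. At one of them $f=h\to f^\star<c$. This contradicts (3).

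*Case $\deg A=2$.* If $A$ has no real zero, then $f(\mathbf x^k)\geqslant C^{-1}(1+u_k^2)v_k^2$ for large $k$, which is impossible. After translating $u$, we therefore have $A=\alpha u^2$ with $\alpha>0$, and
$$f(\mathbf x^k)=(\alpha+o(1))u_k^2v_k^2+B(0)v_k+O(1+|u_kv_k|).$$
Since $B(0)\geqslant0$, this forces $B(0)=0$ and $u_kv_k=O(1)$. Completing the square gives polynomials $\beta,h$ with
$$f=\alpha\,\eta^2+h(u),\qquad \eta\doteq uv+\beta(u).\tag{6}$$
If $\beta(0)=0$, then $f\equiv h(0)$ on $u=0$. In that case $h(0)\leqslant c$ because $u_k\to0$, and $h(0)\geqslant c$ by (5).

We conclude that either $f\equiv c$ on a line with direction in $\mathcal Z$, or every limit direction gives a representation (6) with $\beta(0)\neq0$.

*Step 2: the first alternative is impossible.* By (a), some search line crosses the line on which $f\equiv c$. Hence $f(\mathbf x^k)=c$ for all large $k$. By (b), the iterates are eventually singular points of the curve $f=c$.

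Let $g$ be the product of the distinct repeated irreducible real factors of $f-c$. All but finitely many singular points lie on $g=0$. If $\deg g=2$, then $f-c$ is a positive multiple of $g^2$, contrary to $c>f^\star$. So all late iterates lie on one line, on which $f$ is constant. A search along that line makes no move, and any other search line meets it only once. The iterates are thus eventually constant, contrary to (4).

*Step 3: the limit directions are parallel.* In (6), $f$ is constant on the line $u=0$. On each parallel line it is quadratic, with leading coefficient proportional to $u^2$.

Suppose that two nonparallel directions have this property. Take the two corresponding lines as the axes of affine coordinates $(u,v)$. Then $f=\alpha'(uv-\theta)^2+f^\star$ for some $\alpha'>0$ and $\theta$. Every line of nonzero finite slope $m$ with $m\theta\geqslant0$ meets $uv=\theta$. This contradicts (3).

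Thus the only possible limit directions are $\pm\boldsymbol\omega$. In the coordinates of (6), Step 1 gives $|v_k|\to\infty$ and $|u_k|\leqslant C/|v_k|$ along the whole sequence.

*Step 4: the growth is at most linear.* Write $\mathbf s^k=(\sigma,\tau)$, with $k$ large. By (c), either $\sigma=0$ or $|\sigma|\geqslant1/|v_k|$. In the latter case,
$$|v_{k+1}-v_k|\leqslant\frac{|u_{k+1}-u_k|}{|\sigma|}\leqslant C+C\frac{|v_k|}{|v_{k+1}|}.$$
The right side is $o(|v_k|)$. So $|v_{k+1}|\geqslant|v_k|/2$, and the same inequality gives $|v_{k+1}-v_k|=O(1)$.

At the new point, optimality along the line reads
$$2\alpha\eta\,\big[\sigma(v+\beta'(u))+\tau u\big]+\sigma h'(u)=0 .$$
Here $|\tau u|\leqslant C|\sigma|$, so $|\eta_{k+1}|\leqslant C/|v_{k+1}|$.

Now let $\sigma=0$, and suppose that $|\eta_k|\leqslant C/|v_k|$. Then $u_kv_k=-\beta(0)+o(1)$ is bounded away from zero. The step gives $\eta_{k+1}=0$ and
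$$|v_{k+1}-v_k|=|\eta_k/u_k|=O(1).$$
By (a) and induction, these bounds hold at all late steps. Therefore $\|\mathbf x^k\|=O(k)$, which contradicts (4). □

*Example 1.* Theorem 2 applies to the polynomial $x_1^2+(1-x_1x_2)^2$ from [1], so the values converge to its unattained infimum. It also applies to
$$(x_1x_2-1)^2+(x_1+\tfrac12)^2 .\tag{7}$$
This polynomial has minimum $0$. It also has a valley, along $x_1\approx1/x_2$ with $x_2\to+\infty$, that descends to the asymptotic critical value $1/4$. The method almost surely leaves this valley. Theorem 4 shows that one additional variable changes the outcome.

## III. Escape in dimension three and higher

The main construction uses two valleys, between which the iterates jump outward. For a point $(a,b)$ of the plane, write
$$q\doteq ab,\qquad r\doteq a+b .$$
The curve $qr=1$ has branches asymptotic to both axes.

**Lemma 3.** *Fix $M\geqslant1$. Let $(a,b)$ satisfy $|a|\geqslant|b|$ and $|qr|\leqslant3/2$, with $\rho\doteq|r|$ sufficiently large. Then $|b|\leqslant3\rho^{-2}$. Every line through $(a,b)$ with slope $m$, where $1/M\leqslant|m|\leqslant M$, contains two points of the curve $qr=1$ at which, respectively,*
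$$|r|=\rho+O(\rho^{-2}),\qquad |r|=|m|\rho+O(\rho^{-2}).$$
*The same holds with the roles of $a$ and $b$ exchanged.*

*Proof.* We have $|a|\geqslant\rho/2$, so $|b|=|qr|/(|a|\rho)\leqslant3\rho^{-2}$. The line crosses the axes at $(a+O(\rho^{-2}),0)$ and $(0,-ma+O(\rho^{-2}))$. The function $qr=ab(a+b)$ vanishes at both crossings. Within unit distance of either one, its derivative along the line has constant sign and modulus at least $\rho^2/C$. It therefore takes the value $1$ within distance $O(\rho^{-2})$ of each crossing. □

For $n\geqslant3$, introduce the linear coordinates
$$a\doteq x_1+2x_2+x_3,\quad b\doteq2x_1+x_2+x_3,\quad z\doteq x_3,\quad\mathbf w\doteq(x_4,\dots,x_n),$$
and the polynomial of degree eight
$$f\doteq(qr-1)^2+(z+q^2)^2+\|\mathbf w\|^2 .\tag{8}$$

**Theorem 3.** *Let $n\geqslant3$ and let $f$ be given by (8).*

*(i) The minimum $f^\star=0$ is attained, every local minimizer is global, and $K_\infty(f)\subseteq\{0\}$. The PL inequality holds on $\{f\leqslant1/4\}$.*

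*(ii) Let $0<p\leqslant1$. There are constants $C,R$, depending only on $n$ and $p$, with the following property. If $f(\mathbf x^0)\leqslant1/4$, $z_0\geqslant1/4$ and $|r_0|\geqslant R$, then, with probability at least $1-C|r_0|^{-1/2}$, the iterates tend to infinity and*
$$f(\mathbf x^k)\geqslant\tfrac1{64},\qquad\|\nabla f(\mathbf x^k)\|\geqslant\tfrac15\qquad\text{for all }k.$$

*Proof.* (i) Put $\eta\doteq qr-1$ and $\zeta\doteq z+q^2$. These vanish simultaneously at some points, so $f^\star=0$ is attained. In the coordinates $(a,b,z,\mathbf w)$, we have $\partial_zf=2\zeta$, $\nabla_{\mathbf w}f=2\mathbf w$, and
$$\tfrac12(\partial_a+\partial_b)f=\eta\,(r^2+2q)+2\zeta qr,\tag{9a}$$
$$\tfrac12(\partial_a-\partial_b)f=(b-a)(\eta r+2\zeta q).\tag{9b}$$

At a critical point, $\zeta=0$, $\mathbf w=\mathbf 0$ and $\eta\nabla(qr)=\mathbf 0$. The gradient of $qr$ vanishes only at $a=b=0$. So the origin is the only critical point with $f>0$. It is not a local minimizer, because $f=(2t^3-1)^2$ along $a=b=t$, $z=-t^4$, $\mathbf w=\mathbf 0$.

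Consider a sequence tending to infinity with $f$ bounded and $\nabla f\to\mathbf 0$. Then $\zeta\to0$, $\mathbf w\to\mathbf 0$, $qr$ is bounded, and $|q|+|r|\to\infty$. It follows that $|r^2+2q|\to\infty$, and (9a) gives $\eta\to0$. Hence $K_\infty(f)\subseteq\{0\}$.

For the PL inequality, it remains to show that $|\eta|\leqslant C\|\nabla f\|$ on $\{f\leqslant1/4\}$, where $1/2\leqslant qr\leqslant3/2$. If $q>0$ or $q\leqslant-2$, then $|r^2+2q|\geqslant1/4$, and (9a) gives the bound. If $-2<q<0$, then $|b-a|\geqslant|r|\geqslant1/4$, and (9b) gives it.

(ii) For a large $R$, define
$$\mathcal U\doteq\{f\leqslant1/4,\ z\geqslant1/8,\ |r|\geqslant R\}.$$
Consider one step from a point of $\mathcal U$. Put $\rho\doteq|r|$, and mark the new values with primes. Note that $z\leqslant1/2$. By symmetry assume $|a|\geqslant|b|$, so that $|b|\leqslant3\rho^{-2}$. Steps along $\mathbf e_i$ with $i\geqslant4$ do not change $a,b,z$.

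*Steps along $\mathbf e_1$ and $\mathbf e_2$.* These fix $z$ and $\mathbf w$, and have slopes $2$ and $1/2$ in the $(a,b)$ plane. By Lemma 3, the search line contains a point with $qr=1$ and $|r|=\rho_*$. We may take $\rho_*=2\rho+O(\rho^{-2})$ for $\mathbf e_1$, and $\rho_*=\rho+O(\rho^{-2})$ for $\mathbf e_2$.

On the other hand, minimization over $q$ shows that, on the whole line,
$$f-\|\mathbf w\|^2-z^2\geqslant(qr-1)^2+2zq^2\geqslant\frac{2z}{r^2+2z}.$$
Comparing the minimizer with the point supplied by Lemma 3 gives
$$\frac{2z}{\rho'^2+2z}\leqslant\frac{2z}{\rho_*^2}+\frac1{\rho_*^4}.$$
Hence $\rho'^2\geqslant\rho_*^2-1/(2z)-2z\geqslant\rho_*^2-5$.

*Regular steps.* Call a direction $\mathbf s$ *regular* if each of the linear forms $a,b,z$ has modulus at least $\rho^{-1/2}$ at $\mathbf s$. The direction $\mathbf e_3$ is regular. A transverse direction fails to be regular with probability at most $C\rho^{-1/2}$.

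Let the step be $\lambda\mathbf s$ with $\mathbf s$ regular, and suppose that $|\lambda|\geqslant1$. Since $f\leqslant1/4$ at the new point,
$$q'^2\leqslant\tfrac12+|z'|\leqslant2|\lambda| .$$
Regularity gives $|b'|\geqslant|\lambda|/(2\sqrt\rho)$, and therefore
$$|a'|=|q'/b'|\leqslant3\sqrt{\rho/|\lambda|}.$$
As $|a'-a|\leqslant3|\lambda|$ and $|a|=\rho+O(\rho^{-2})$, this forces $|\lambda|\geqslant\rho/4$. Then $|a'|\leqslant6$ and $|b'|\geqslant\sqrt\rho/8$, so $|r'|\geqslant3$. It follows that $|q'|\leqslant1/2$ and $|z'|\leqslant1$. Regularity now gives $|\lambda|\leqslant2\sqrt\rho$, a contradiction.

Thus $|\lambda|<1$. Then $|a'|,|r'|\geqslant\rho/2$, so $|b'|\leqslant6\rho^{-2}$. Regularity yields
$$|\lambda|\leqslant\sqrt\rho\,|b'-b|\leqslant9\rho^{-3/2}.$$

*Probability of escape.* For large $R$, every coordinate or regular step from $\mathcal U$ therefore satisfies
$$\rho'\geqslant\rho-1,\qquad|z'-z|\leqslant\rho^{-1/2},\tag{10}$$
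and one coordinate direction gives $\rho'\geqslant3\rho/2$.

Let $T$ be the first $k$ such that $\mathbf x^k\notin\mathcal U$, or $\mathbf s^{k-1}$ was neither a coordinate direction nor regular. Put $W_k\doteq\rho_k^{-1/2}$ for $k<T$, and $W_k\doteq0$ otherwise. For large $R$,
$$\mathbb E[W_{k+1}\mid\mathcal F_k]\leqslant\Big(\frac{1-p/n}{\sqrt{1-1/R}}+\frac pn\sqrt{\frac23}\Big)W_k\leqslant\Big(1-\frac p{10n}\Big)W_k .$$
So $W\doteq\sum_kW_k$ satisfies $\mathbb E[W]\leqslant10n\rho_0^{-1/2}/p$.

The probability that $T$ is caused by an excluded direction is at most $C\,\mathbb E[W]$. If $T$ is finite for another reason, then $z_T<1/8$ or $\rho_T<R$. By (10), this requires $W\geqslant1/8$ or $W\geqslant(R+1)^{-1/2}$. Markov's inequality now gives $\mathbb P(T<\infty)\leqslant C\rho_0^{-1/2}$.

On $\{T=\infty\}$, the almost sure finiteness of $W$ gives $\rho_k\to\infty$. Moreover, $f(\mathbf x^k)\geqslant z_k^2\geqslant1/64$. The derivative of $f$ along the vector $(-\frac13,-\frac13,1,0,\dots,0)$ equals $2\zeta\geqslant1/4$. This vector has norm $\sqrt{11}/3$, so $\|\nabla f(\mathbf x^k)\|\geqslant1/5$. □

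*Remark 1.* The hypotheses of (ii) hold in a neighborhood of any point with $qr=1$, $z=1/3$, $\mathbf w=\mathbf 0$ and $|r|$ large. By the PL inequality, the gradient flow from these same points drives $f$ to zero exponentially fast.

Without transverse steps, a quartic already shows this behavior.

*Example 2.* Let $n=3$, $p=1$, and
$$f=\eta^2+x_1^2,\qquad\eta\doteq x_2(x_1-x_3)-1 .$$
In the coordinates $x_1$, $x_2$ and $y\doteq x_1-x_3$, the squared norm of the gradient is $4x_1^2+4\eta^2(x_2^2+y^2)$. Since $x_2^2+y^2\geqslant2(1+\eta)$, the PL inequality holds on $\{f\leqslant1/2\}$.

Start with $x_1=1/2$, $x_2=Y\geqslant1$ and $\eta=0$. When $\eta=0$, only a step along $\mathbf e_1$ moves the point. It multiplies $x_1$ by $x_2^2/(1+x_2^2)$ and leaves $\eta=-x_1/x_2$. The next step along $\mathbf e_2$ or $\mathbf e_3$ restores $\eta=0$. With probability $1/2$ that step is along $\mathbf e_2$, and it replaces $x_2$ by $x_2/(1+\eta)\geqslant x_2+x_1$.

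While $x_1\geqslant1/4$, the value of $x_2$ after $j$ increases is thus at least $Y+j/4$. Each value is used in two reductions of $x_1$ on average, and each reduction is at most $x_2^{-2}$. The expected total reduction until $x_1<1/4$ is therefore $O(1/Y)$. With probability $1-O(1/Y)$, every iterate has $x_1\geqslant1/4$, and hence $(\partial_1+\partial_3)f=2x_1\geqslant1/2$.

The next theorem shows that the restriction to the plane in Theorem 2 is necessary when $p>0$.

**Theorem 4.** *Let $n\geqslant3$, $0<p\leqslant1$, and*
$$f=(x_1x_2-1)^2+(x_1+\tfrac12)^2+\sum_{i=3}^nx_i^2 .$$
*This quartic has a unique minimizer, with $f^\star=0$. If $x_1^0>0$ and $f(\mathbf x^0)\leqslant1/2$, then*
$$\mathbb P(f^\infty\geqslant\tfrac14)\geqslant1-C\big(f(\mathbf x^0)-\tfrac14\big),$$
*where $C$ depends only on $n$ and $p$. The right side tends to one for $\mathbf x^0=(t,1/t,0,\dots,0)$ as $t\downarrow0$.*

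*Proof.* The only zero of $f$ is $(-\frac12,-2,0,\dots,0)$. On $\{f\leqslant1/2\}$ we have $x_1x_2\geqslant1/4$, and all coordinates other than $x_2$ are bounded.

Let $T$ be the first time at which $x_1<0$. Put $\Delta_k\doteq f(\mathbf x^k)-1/4$ for $k<T$, and $\Delta_k\doteq0$ otherwise. For $k<T$ we have $0<x_1^k\leqslant\Delta_k$, and so $x_2^k\geqslant1/(4\Delta_k)$. The sequence $\Delta_k$ is nonnegative and nonincreasing.

The step that reaches $\mathbf x^T$ changes the signs of both $x_1$ and $x_2$. It must be transverse, with direction within an angle $C\Delta_{T-1}$ of $\pm\mathbf e_2$. Since $n\geqslant3$,
$$\mathbb P(T=k+1\mid\mathcal F_k)\leqslant C\Delta_k^{n-1}\leqslant C\Delta_k^2 .\tag{11}$$

Let $k<T$. With probability $(p/n)^n$, the next $n$ directions are $\mathbf e_3,\dots,\mathbf e_n,\mathbf e_2,\mathbf e_1$. After the first $n-1$ of these steps, $x_1x_2=1$, and $f-1/4$ equals $\Delta'\doteq x_1+x_1^2\leqslant\Delta_k$. The last step decreases $f$ by
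$$\frac{(2x_1+1)^2}{4(1+x_2^2)}=\frac{x_1^2(2x_1+1)^2}{4(1+x_1^2)}\geqslant\frac{\Delta'^2}5 .$$
The function $t-t^2/5$ is increasing on $[0,1/4]$. With $\theta\doteq(p/n)^n/5$, we obtain
$$\mathbb E[\Delta_{k+n}\mid\mathcal F_k]\leqslant\Delta_k-\theta\Delta_k^2 .$$
Summation gives $\sum_k\mathbb E[\Delta_k^2]\leqslant n\Delta_0/\theta$. By (11), $\mathbb P(T<\infty)\leqslant C\Delta_0$. On $\{T=\infty\}$ all values exceed $1/4$. □

## IV. Arbitrary direction laws and the classification

In degree six, the guarantee fails already in the plane. It cannot be restored by tuning $p$, or by any other choice of the law of the directions.

**Theorem 5.** *Let $n\geqslant2$, and let the directions in (1) be independent with an arbitrary common Borel law on $\mathbb S$. There is a polynomial $f$ of degree six, with an attained minimum $f^\star<0$, such that for every $\varepsilon>0$*
$$\mathbb P(f^\infty\geqslant0)\geqslant1-\varepsilon$$
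*for all $\mathbf x^0$ in a nonempty open set.*

*Proof.* Take
$$f\doteq(qr-1)^2+q^2-2q^3,$$
where $q=ab$, $r=a+b$, and $(a,b)$ are linear coordinates of the $(x_1,x_2)$ plane, chosen below. Only the projection of the run onto this plane matters.

*The sublevel sets.* For $q<1/4$, we have $f\geqslant(qr-1)^2+q^2/2>0$. For $q\geqslant1/4$, the inequality $r^2\geqslant4q$ gives
$$f\geqslant(qr-1)^2-(qr)^2/2 .$$
So $qr$ is bounded on $\mathcal K\doteq\{q\geqslant1/4,\ f\leqslant1\}$. Then $q$ and $r$ are bounded there too, and $\mathcal K$ is compact in the plane. We have $f>0$ outside $\mathcal K$, and $f<0$ at $a=b=2^{-1/3}$. Hence the minimum is negative and attained.

Let $\mathcal V\doteq\{q<1/4,\ f<\bar\Delta\}$ for a small $\bar\Delta>0$. This open set contains points with arbitrarily small values. As $\Delta\doteq f\to0$ in $\mathcal V$, we have $q\to0$ and $qr\to1$. Since $\Delta\geqslant(1-2q)q^2$,
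$$\rho\doteq|r|\geqslant(1-o(1))\Delta^{-1/2}.\tag{12}$$
By Lemma 3, such a point is within $O(\rho^{-2})$ of one of the axes. A line through it that meets $\mathcal K$ makes an angle $O(1/\rho)$ with that axis.

*Choice of the axes.* Let $\nu$ be the distribution of the projected, unoriented direction. Its mass may be less than one, because a direction with zero projection causes no move. By the differentiation theorem for finite measures, Lebesgue-almost every direction has the following property: the directions within angle $t$ of it have $\nu$-measure $O(t)$. Choose both axes among these directions.

If the support of $\nu$ has at most one point, the projected run stays on a single line whose direction is fixed and different from both axes. This line misses $\mathcal K$ when $\mathbf x^0\in\mathcal V$ and $f(\mathbf x^0)$ is small, which proves the claim in this case.

Otherwise, fix two directions in the support, and take axes different from both. Their slopes $m_1,m_2$ are distinct. Once the first axis is fixed, only one choice of the second gives $m_1=-m_2$, and we avoid it. After relabeling and rescaling $b$, we have $|m_1|<1<|m_2|$. There are then $M>\kappa>1$ and $\theta>0$ such that
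$$\nu(\kappa\leqslant|m|\leqslant M)\geqslant\theta,\qquad\nu(\kappa\leqslant1/|m|\leqslant M)\geqslant\theta .$$

*Probability of escape.* Start a step in $\mathcal V$ with value $\Delta$. By Lemma 3, with probability at least $\theta$ the search line contains a point with $qr=1$ and $|r|\geqslant(\kappa-o(1))\rho$. At that point $f=(1+o(1))r^{-2}$. By (12), this is at most $\Delta/\kappa$ if $\bar\Delta$ is small.

The line meets $\mathcal K$ with probability at most $C/\rho\leqslant C\sqrt\Delta$. If it misses $\mathcal K$, the next iterate lies in $\mathcal V$.

Let $\mathbf x^0\in\mathcal V$. Put $W_k\doteq\sqrt{f(\mathbf x^k)}$ if no earlier search line has met $\mathcal K$, and $W_k\doteq0$ otherwise. Then
$$\mathbb E[W_{k+1}\mid\mathcal F_k]\leqslant(1-\theta+\theta\kappa^{-1/2})W_k .$$
The probability that some search line meets $\mathcal K$ is therefore at most $C\sum_k\mathbb E[W_k]\leqslant C\sqrt{f(\mathbf x^0)}$. If none does, then $f^\infty\geqslant0$. □

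The classification now follows.

**Theorem 6.** *Let $0<p<1$. The method (1), (2) solves every polynomial of degree at most $d$ in $n$ variables if and only if*
$$n=1,\qquad\text{or}\qquad d\leqslant3,\qquad\text{or}\qquad n=2\ \text{ and }\ d\leqslant5 .$$

*Proof.* Theorem 4 excludes $n\geqslant3$ with $d\geqslant4$. Theorem 5 excludes $n=2$ with $d\geqslant6$.

Conversely, one step suffices for $n=1$, and constant polynomials are trivial. If the leading form takes a negative value, then $\pi_c$ has a positive lower bound, and Lemma 1 applies. This covers all odd degrees and all nonconvex quadratics. Theorem 2 covers planar quartics.

It remains to consider a convex quadratic with Hessian $H\neq0$. If $f^\star=-\infty$, the component of $\nabla f$ in $\ker H$ is a nonzero constant. Otherwise $f$ satisfies the PL inequality on $\mathbb R^n$. In both cases, a run in $\mathcal E$ has $\|\nabla f(\mathbf x^k)\|\geqslant\kappa$ for some $\kappa>0$ and all $k$.

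The directions with $|\mathbf s^\top\nabla f|\geqslant\|\nabla f\|/2$ have a fixed positive measure. Each of them allows a decrease of at least $\kappa^2/(8\|H\|)$. Since $f(\mathbf x^k)\to f^\infty$, this contradicts (3). Hence $\mathcal E$ has probability zero. □

*Remark 2.* Directions that depend on the current point avoid the obstruction of Theorem 5. Suppose that each transverse line is drawn through $\mathbf x^k$ and an independent standard Gaussian point $\boldsymbol\xi^k$. Then $f(\mathbf x^{k+1})\leqslant f(\boldsymbol\xi^k)$ at those steps, so every polynomial is solved for $p<1$. This is the classical argument for global random search [6].

*Remark 3.* Theorems 1, 2 and 5 include the pure random direction method, $p=0$. The escapes in Theorems 3 and 4 are driven by coordinate steps. For $p=0$ and $n\geqslant3$, we have not determined whether all quartics are solved, or whether the conclusions of Theorem 1 hold.
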